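# Estimating the Rate-Distortion Function over Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion function extends entropy to lossy compression. For a stream of insertions and deletions of $d$-dimensional grid points, with non-negative frequencies and squared-error distortion, we estimate the entire function in one pass and $\tilde O(1)$ space,[^1] up to an additive $\epsilon$ in the rate and a factor $4$ in the distortion. The factor $4$ is optimal: every smaller constant requires $2^{\Omega(d)}$ bits.

[^1]: $\tilde O(1)$ denotes a polynomial in $d$, $\log m$, $\log(\Delta+1)$ and $1/\epsilon$, where $m$ bounds the stream length and $\Delta$ is the side of the grid. It is polylogarithmic in the domain size. Information is measured in nats.

## 1 Introduction

Entropy is monitored over data streams because it tells how compressible the data is. However, it treats items as unrelated labels. Sensor readings and feature vectors carry noise, and a little noise makes all records distinct. The entropy is then maximal, however tightly the records cluster. The corresponding measure for such data is Shannon's rate-distortion function [21], the information per record needed to reproduce the data to a given accuracy.

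We consider streams of updates $(x,v)$, where $x\in\mathcal X=\{0,\ldots,\Delta\}^d$ and the integer $v$ is added to the frequency $f_x$. Throughout, the stream is *strict*, meaning that frequencies never become negative, and it is read once. Let $m\ge3$ bound the sum of $|v|$ over all updates. We assume that the final vector $f$ is non-zero, and let $X$ be a random point with distribution $p(x)=f_x/\|f\|_1$.

Fix a reproduction alphabet $\mathcal Y$ with $\mathcal X\subseteq\mathcal Y\subseteq\mathbb R^d$. The *rate-distortion function* of the stream is

$$R(D)=\inf\{I(X;Y):\ \mathsf E\|X-Y\|^2\le D\},$$

where $Y$ ranges over random variables with finitely many values in $\mathcal Y$. Its endpoint $R(0)$ is the entropy $H$. The case $\mathcal Y=\mathcal X=\{0,1\}^d$ is Hamming distortion. Our results hold for every choice of $\mathcal Y$. We say that $\hat R$ is a *$(b,e)$-estimate at $D$* if

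$$R(bD)-e\ \le\ \hat R\ \le\ R(D)+e .$$

*Prior Work.* Bhuvanagiri and Ganguly [3] estimated $R(0)$ under deletions in polylogarithmic space. Better bounds followed in [6] for insert-only streams and in [12] with deletions. We know of no such result for $D>0$. The standard methods for computing or estimating $R(D)$ work on a stored distribution or sample [4, 11], and a sample of $s$ points never has rate above $\ln s$. Streaming algorithms for high-dimensional clustering [5, 8] use space that grows at least linearly with the number of centers, whereas rate $R$ corresponds to about $e^R$ centers. For facility location, where the number of centers is unbounded, the one-pass algorithm of [10] has an approximation factor that grows with $d$.

*Contributions.* We determine the exact distortion factor at which the problem becomes feasible.

**Theorem 1.** *Let $0<\epsilon,\delta<\frac12$.*

*(a) There is an algorithm for strict streams that uses $\tilde O(\log\frac1\delta)$ bits and, with probability $1-\delta$, returns $(4,\epsilon)$-estimates at all $D\ge0$ simultaneously.*

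*(b) For constant $\epsilon$, $(4,\epsilon\ln m)$-estimates at all $D$ can be obtained with the same probability, with both space and update time polynomial in $d$ and $\log(m\Delta/\delta)$.*

The update time in part (a) is exponential in $d$.

**Theorem 2.** *For every $1\le b<4$ there is an $\epsilon>0$ such that, for all large $d$, the following holds for some $D$. Any algorithm that returns a $(b,\epsilon d)$-estimate at $D$ with probability $\frac23$, on every strict stream over $\{0,1\}^d$ with $m\le2^{3d}$, uses at least $2^{\epsilon d}$ bits.*

Thus at factor $4$ the rate can be found to a fraction of a bit in polylogarithmic space. Below $4$, even a small constant relative error needs $m^{\Omega(1)}$ space. The lower bound applies to arbitrary one-pass algorithms. The next theorem shows that deletions are responsible for the threshold being as high as $4$.

**Theorem 3.** *For insert-only streams, $(2,\ \ln\ln m+4)$-estimates at all $D$ can be computed with probability $1-\delta$ using $\tilde O(\log\frac1\delta)$ bits.*

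We do not claim that this factor $2$ is optimal. Theorem 1 reduces the problem to entropy estimation by means of classical information inequalities. Most of the work lies in Theorem 2.

*Organization.* Section 2 proves Theorem 1 and Section 3 proves Theorem 2. Section 4 treats insert-only streams and other distortion measures.

## 2 The smoothing algorithm

The algorithm adds Gaussian noise to the data and estimates the entropy of the result. Adding noise is a linear operation on frequency vectors, so it is compatible with deletions.

*Preliminaries.* The support of $p$ has at most $m$ points, so $H\le\ln m$. We write $H_2$ for the binary entropy function. We use the following result as a black box.

**Theorem 4.** [3, 12] *The entropy of a strict stream of total update weight $m'$ over a domain of size $N'$ can be estimated to within $\pm\epsilon$, with probability $1-\delta$, using space and update time $\mathrm{poly}(\frac1\epsilon,\log(m'N'))\cdot\log\frac1\delta$.*

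It is convenient to work with the Lagrangian

$$L(\beta)=\inf_Y\ \big(I(X;Y)+\beta\,\mathsf E\|X-Y\|^2\big).$$

Let $\mathcal B$ be the geometric progression of ratio $1+\epsilon/\ln m$ that starts at $\epsilon/(d\Delta^2)$ and ends with its first term above $4\ln(m/\epsilon)$. It has $\tilde O(1)$ terms.

**Lemma 1.** *Suppose that $L(\beta)-e_1\le\hat J(\beta)\le L(b\beta)+e_2$ for all $\beta\in\mathcal B$, where $e_1,e_2\ge0$. Let $\hat R(D)=\max(0,\max_{\beta\in\mathcal B}(\hat J(\beta)-b\beta D))$. Then $R(bD)-e_1-\epsilon\le\hat R(D)\le R(D)+e_2$ for all $D\ge0$.*

*Proof.* The upper bound follows from $L(b\beta)\le R(D)+b\beta D$.

The function $L$ is concave, $L(0)=0$, and $L(\beta)\le\min(H,\beta d\Delta^2)$. If the support point nearest to $Y$ differs from $X$ with probability $q$, then $\mathsf E\|X-Y\|^2\ge q/4$. Fano's inequality therefore gives

$$L(\beta)\ge H-\max_q\big(H_2(q)+q\ln m-\beta q/4\big)=H-\ln(1+me^{-\beta/4}).$$

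Hence every $\beta\ge0$ has a $\beta'\le\beta$ in $\mathcal B\cup\{0\}$ with $L(\beta')\ge L(\beta)-\epsilon$. The lower bound now follows from $R(bD)=\sup_{\beta\ge0}(L(\beta)-b\beta D)$. This identity holds for $D>0$ because $R$ is convex and non-increasing, and for $D=0$ by the displayed inequality. □

Part (a) of the next lemma is essentially the classical Bhattacharyya lower bound on mutual information [9, 15, 19]. Part (b) is the usual variational upper bound.

**Lemma 2.** *Let $\Phi$ map $\mathcal X$ into a Euclidean space, and let $V=\sqrt{8\beta}\,\Phi(X)+Z$, where $Z$ is an independent standard Gaussian vector.*

*(a) There is a random point $X'$ of the support such that $I(X;X')+\beta\,\mathsf E\|\Phi(X)-\Phi(X')\|^2\le I(X;V)$.*

*(b) Let $(X,Y)$ be independent of $Z$, and let $X''$ be a conditionally independent copy of $X$ given $Y$. Then $I(X;V\mid Y)\le2\beta\,\mathsf E\|\Phi(X)-\Phi(X'')\|^2$.*

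*Proof.* Let $g_x$ be the density of $V$ given $X=x$.

(a) Let $X'$ be a conditionally independent copy of $X$ given $V$. Then $I(X;V)=I(X;X')+I(X;V\mid X')$. Let $Q$ be the law of $V$ given $(X,X')$. By the symmetry between $X$ and $X'$, and by Jensen's inequality,

$$I(X;V\mid X')=\tfrac12\,\mathsf E\big[\mathrm{KL}(Q\|g_X)+\mathrm{KL}(Q\|g_{X'})\big]\ge-\mathsf E\ln\!\int\!\sqrt{g_Xg_{X'}}=\beta\,\mathsf E\|\Phi(X)-\Phi(X')\|^2 .$$

(b) $I(X;V\mid Y)$ is at most the expected divergence of $g_X$ from the standard Gaussian centered at $\mathsf E[V\mid Y]$. This equals $4\beta\,\mathsf E\|\Phi(X)-\mathsf E[\Phi(X)\mid Y]\|^2$, which is the stated bound. □

We have $I(X;V)\le I(X;Y)+I(X;V\mid Y)$ and $\mathsf E\|X-X''\|^2\le2\,\mathsf E\|X-Y\|^2$. Taking $\Phi$ to be the identity, we obtain

$$L(\beta)\ \le\ I\big(X;\,X+Z/\sqrt{8\beta}\big)\ \le\ L(4\beta).\tag{1}$$

### 2.1 Algorithm

Choose $\tau=(\epsilon/\ln m)^{O(1)}\le\frac12$ with $H_2(\tau)+\tau\ln m\le\epsilon$. The following is done for each $\beta\in\mathcal B$.

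Approximate the one-dimensional Gaussian of variance $1/(8\beta)$, to within total variation distance $\tau/d$, by a step density. This density vanishes outside $[-q,q]$, is constant on each interval $[j/q,(j+1)/q)$, and gives that interval mass $c_j/B$. Here the $c_j$ are integers, and $q,B$ are integers polynomial in $d\Delta\ln m/\epsilon$. The $c_j$ are recomputed when needed, in $\tilde O(1)$ space.

Replace each update $(x,v)$ by the updates $(qx+z,\ v\prod_ic_{z_i})$ for all $z\in\mathbb Z^d$ of non-zero weight. Feed these to the algorithm of Theorem 4, with failure probability $\delta/|\mathcal B|$. Let $\bar Z$ have independent coordinates with distribution $(c_j/B)_j$. At the end, let $\hat J(\beta)$ be the entropy estimate minus the known number $H(\bar Z)$.

### 2.2 Analysis

*Proof.* [Of Theorem 1(a)] The derived stream is strict, and the logarithms of its weight and domain size are $\tilde O(1)$. This gives the space bound. Its empirical distribution is the law of $qX+\bar Z$, so $\hat J(\beta)$ is within $\epsilon$ of $I(X;qX+\bar Z)$.

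The latter equals $I(X;V')$, where $V'$ is $X$ plus the step noise, since the position of $V'$ inside its cell is independent of $X$ and of the cell. We can couple $V'$ with $V=X+Z/\sqrt{8\beta}$ so that they differ with probability at most $\tau$. Conditioning on whether they differ gives

$$|H(X\mid V)-H(X\mid V')|\le H_2(\tau)+\tau\ln m\le\epsilon .$$

By (1), Lemma 1 applies with $b=4$ and $e_1=e_2=2\epsilon$. It remains to rescale $\epsilon$. □

### 2.3 Reducing the update time

For part (b), each point is hashed to a single item. The hash is assembled from low-dimensional pieces, as in [2], using the following result.

**Theorem 5.** [16] *Let $W(v|x)$ be positive densities on a Euclidean space, indexed by a finite alphabet. Let $F(x)$ be the $v$ that minimizes $r/W(v|x)$ over the points $(v,r)$, $r>0$, of a unit-rate Poisson process. Then $F(x)$ has density $W(\cdot|x)$. For every input $X$ independent of $F$, we have $H(F(X)\mid F)\le I+\ln(I+1)+O(1)$, where $I=I(X;F(X))$.*

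In [16] the process is written relative to the output density. Rescaling $r$ by that density gives the form above, in which $F$ does not depend on the law of $X$.

*Proof.* [Of Theorem 1(b)] We may assume that $m$ is large in terms of $\epsilon$, since otherwise the stream can be stored. Fix $\beta\in\mathcal B$. Put $T=\lceil\epsilon^2\ln m\rceil$ and $\mu=T/\epsilon^2\in[\ln m,2\ln m]$, and let $\kappa=\Theta(\epsilon^{-6})$ be a sufficiently large integer.

Draw $\kappa T$ Gaussian vectors $\gamma_j$ with covariance $2\epsilon\beta/\mu$ times the identity. Let $\Phi(x)$ list the random Fourier features [20] $\cos\langle\gamma_j,x\rangle$ and $\sin\langle\gamma_j,x\rangle$, rounded to multiples of $\epsilon^2$. Logarithmic precision suffices for the $\gamma_j$. Put $\beta_0=1/(2\epsilon^3\kappa)$. By Hoeffding's inequality, with probability $1-\epsilon$, all pairs of support points satisfy

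$$\beta_0\|\Phi(x)-\Phi(x')\|^2=\tfrac\mu\epsilon\big(1-e^{-\epsilon\beta\|x-x'\|^2/\mu}\big)\pm O(\epsilon\mu).$$

Up to $O(\epsilon\mu)$, this lies between $\min(\beta\|x-x'\|^2,\mu)$ and $\beta\|x-x'\|^2$. Fix such a $\Phi$.

Split the features into $T$ equal blocks. To each block apply an independent function from Theorem 5, for the channel of Lemma 2 with parameter $\beta_0$. Let $F(x)$ be the tuple of outputs, and write $F(X)=V=(V_1,\ldots,V_T)$.

For a lower bound on $H(V\mid F)$, take $X'$ from Lemma 2(a). Let $Y=X'$ if $\beta\|X-X'\|^2\le\mu$, and $Y=X$ otherwise. Then $I(X;Y)\le I(X;X')+\ln2+\mu\,\mathsf{Pr}\{Y\ne X'\}$. Hence

$$L(\beta)\le I(X;V)+O(\epsilon\mu)\le H(V\mid F)+O(\epsilon\mu).$$

For an upper bound, take any $Y$ and put $I_j=I(X;V_j\mid Y)$. Apply Theorem 5 conditionally on $Y$, and use $\ln(I+1)\le\epsilon I+\ln\frac1\epsilon$. This gives

$$H(V\mid F)\le I(X;Y)+(1+\epsilon)\sum_jI_j+O(T\ln\tfrac1\epsilon).$$

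By Lemma 2(b), $\sum_jI_j\le4\beta\,\mathsf E\|X-Y\|^2+O(\epsilon\mu)$. So $H(V\mid F)\le L(4\beta)+O(\epsilon\mu)$.

The entropy of the hashed stream depends only on the partition that each function induces on its block alphabet. This alphabet and the law of the partition depend only on $\epsilon$. Sampling each partition to a sufficiently small constant error in total variation changes the expected entropy by $O(\epsilon\mu)$. Thus the hash can be stored and evaluated in polynomial space and time.

The entropy of the hashed stream lies in $[0,\mu]$, and its expectation lies between $L(\beta)-O(\epsilon\mu)$ and $L(4\beta)+O(\epsilon\mu)$. Average the estimates of Theorem 4 over $O(\epsilon^{-2}\log(|\mathcal B|/\delta))$ independent hashes, apply Lemma 1, and rescale $\epsilon$. □

## 3 Optimality of the factor 4

We construct two distributions on data sets. Both lie near a hidden product set, and one of them also has small clusters that make it more compressible. We show that a small-space algorithm is sensitive to each point $x$ only in proportion to a weight $w(x)$ chosen in advance. We then show that any weight function sharp enough to isolate points of the product set also breaks up the clusters.

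The algorithm may have a read-only random string that is not counted in its space. Fresh coins can be read from this string with an $O(d)$-bit counter.

### 3.1 The hard distributions

*Parameters.* Let $(P_t)_{t\ge0}$ be the random walk on $\{0,1\}^k$ that flips a uniformly random coordinate at rate $1$. Given $b<4$, choose the following constants in order.

1. Choose $0<\alpha<\frac1{10}$ such that $1-4\alpha>\dfrac{b(1+\alpha)}{4(1-5\alpha)}$.
2. Choose $\Lambda$ large in terms of $\alpha$, and put $\eta=4e^{-(1-3\alpha)\Lambda}<\frac1{10}$.
3. Choose $\ell$, and then $k\ge4$, so that the walk at time $\ell$ is at Hamming distance at least $(1-\alpha)\ell$ from its start, with probability at least $1-\eta/4$.
4. Put $\beta=\Lambda/\ell$ and $t=\dfrac{\eta}{4(1-5\alpha)\beta}$.

Let $d=kh$ with $h\to\infty$. Other dimensions are handled by padding with zeros. Put $\mathcal X=\{0,1\}^d$, $N=2^d$, and

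$$K=\lfloor e^{(1-4\alpha)\eta h}\rfloor,\qquad M=\lfloor2^he^{-\eta h}/K\rfloor,\qquad n=KM .$$

For large $h$ we have $M\ge2^he^{-2\eta h}$.

*The reference law.* In this section, $(\omega,C,X)$ is generated independently in each of $h$ blocks of $k$ coordinates. In block $i$, let $\omega_i=(a_i,a_i')$, where $a_i$ is uniform and $a_i'\sim P_\ell(a_i,\cdot)$. Let $C_i$ be $a_i$ or $a_i'$ according to a fair coin, and let $X_i\sim P_t(C_i,\cdot)$. Call this law $\mathsf P$. Under $\mathsf P$, the point $X$ is uniform on $\mathcal X$.

*The data sets.* Draw $\omega$ once. Given $\omega$, draw $M$ independent groups of $K$ points each.

- In the *scattered* case, each point is drawn independently from the law of $X$ given $\omega$.
- In the *clustered* case, each group draws one center $C$ given $\omega$. Its points are then drawn independently from the law of $X$ given $C$.

In both cases we add an independent *noise vector* $\xi$. Let $\nu=2^J$ be the largest power of two not exceeding $n/h^2$. For each level $j=0,\ldots,J$, perform $\nu/2^j$ independent trials. Each trial, with probability $\frac12$, adds $2^j$ copies of a uniformly random point. The noise has total weight $O(n/h)$.

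**Lemma 3.** *Let $D=(1+\alpha)th$. With probability $1-o(1)$, a clustered data set has $R(D)\le\ln M$, and a scattered data set has $R(bD)\ge\ln M+\Omega(h)$.*

*Proof.* In the clustered case, reproduce each point by its center and each noise point by the first center. This has rate at most $\ln M$. The $n$ Hamming distances to the centers are independent, with mean at most $th$. The noise contributes $O(d/h)=O(1)$ to the distortion. So the distortion is at most $D$ with probability $1-o(1)$.

For the scattered case, let

$$\zeta_i=\sup_{y\in\mathbb R^k}\big(e^{-\beta\|a_i-y\|^2}+e^{-\beta\|a_i'-y\|^2}\big)\le2 .$$

Suppose that $\|a_i-a_i'\|\ge\rho:=\sqrt{(1-\alpha)\ell}$. If both points are at distance at least $\alpha\rho$ from $y$, the sum is at most $2e^{-\alpha^2(1-\alpha)\Lambda}\le1$. Otherwise one of them is at distance at least $(1-\alpha)\rho$, and the sum is at most $1+e^{-(1-\alpha)^3\Lambda}\le1+\eta/4$. Hence $\mathsf E\zeta_i\le1+\eta/2$. By Markov's inequality, $\prod_i\zeta_i\le e^{\eta h}$ with probability $1-o(1)$.

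Fix such an $\omega$. Flipping a fixed set of bits extends to an isometry of $\mathbb R^d$. Therefore, for every $y$,

$$n\,\mathsf E\big[e^{-\beta\|X-y\|^2}\mid\omega\big]\le n2^{-h}\prod_i\zeta_i\le1 .$$

For the $n$ points $x_j$ of the groups, a Chernoff bound gives $\sum_je^{-\beta\|x_j-y\|^2}\le d^2$, except with probability $e^{2-d^2}$. Take a union bound over $y\in\{0,\frac1d,\ldots,1\}^d$. Projecting any $y$ to $[0,1]^d$ and rounding it to this grid increases each squared distance by at most $2$. So the sum is $O(d^2)$ for all $y\in\mathbb R^d$.

Let $\hat p$ be the empirical law of these $n$ points. For any law $Q$ and any $y$, the Gibbs variational principle gives

$$\mathrm{KL}(Q\|\hat p)+\beta\,\mathsf E_{x\sim Q}\|x-y\|^2\ge-\ln\mathsf E_{x\sim\hat p}\,e^{-\beta\|x-y\|^2}\ge\ln n-O(\ln h).$$

Apply this with $Q$ the posterior given $Y=y$. It shows that the Lagrangian of $\hat p$ is at least $\ln n-O(\ln h)$. The Lagrangian is non-negative and concave in the source distribution, and the noise is an $O(1/h)$ fraction of the data. So the same bound holds with the noise included. Finally,

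$$R(bD)\ge L(\beta)-b\beta D\ge\ln M+\Big(1-4\alpha-\frac{b(1+\alpha)}{4(1-5\alpha)}\Big)\eta h-O(\ln h).\quad\square$$

### 3.2 From algorithms to weights

For an angle $\lambda$, let $|\lambda|$ denote its distance from $2\pi\mathbb Z$. We need a discrete form of Bernstein's inequality.

**Lemma 4.** *Let $F(u)=\int_\Gamma e^{i\langle\theta,u\rangle}d\mu(\theta)$ for $u\in\mathbb Z^N$, where $\mu$ is a finite complex measure. If $v\in\mathbb Z^N$ satisfies $|\langle\theta,v\rangle|\le\sigma$ for all $\theta\in\Gamma$, then $\|F(\cdot+v)-F\|_\infty=O(\sigma)\|F\|_\infty$.*

*Proof.* We may assume $0<\sigma<1$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. On $[-\pi,\pi]$, the function $(e^{i\lambda}-1)\chi(\lambda/\sigma)$ has $L_1$ norm $O(\sigma^2)$, and its second derivative has $L_1$ norm $O(1)$. Its Fourier coefficients therefore satisfy $c_j=O(\min(\sigma^2,j^{-2}))$, so $\sum_j|c_j|=O(\sigma)$. Now use $F(u+v)-F(u)=\sum_jc_jF(u+jv)$. □

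Algorithms that handle deletions can be replaced by linear sketches [17, 1], also for streams of polynomial length [13, 14]. We need the following version for strict streams.

**Lemma 5.** *Let $\mathcal D_0,\mathcal D_1$ be distributions on non-negative vectors in $\mathbb Z^N$ of total weight at most $m_0$, where $m_0\ge2$. Suppose that an $s$-bit algorithm has the following property for $j=0,1$ and all $u$ in a set of $\mathcal D_j$-probability $0.99$. On every strict stream with final vector $u$ and length at most $cN^2sm_0^2\ln(Nsm_0)$, where $c$ is a large absolute constant, it outputs $j$ with probability at least $\frac23$.*

*Then there are a finite abelian group $G$ with $\ln|G|=O(s\ln(sm_0))$, a homomorphism $\varphi:\mathbb Z^N\to G$, and a function $g:G\to[0,1]$ such that $\mathsf E_{\mathcal D_1}g(\varphi(u))-\mathsf E_{\mathcal D_0}g(\varphi(u))\ge0.2$.*

*Proof.* See Appendix A. □

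The noise $\xi$ limits the total sensitivity of such a sketch. Write $\partial_xF(u)=F(u+\mathbf e_x)-F(u)$, where $\mathbf e_x$ is the unit vector of the point $x$.

**Lemma 6.** *For any $G,\varphi,g$ as above, there are functions $F:\mathbb Z^N\to\mathbb R$ and $w:\mathcal X\to[0,\pi]$ such that $|F(u)-\mathsf E\,g(\varphi(u+\xi))|\le0.001$ for all $u$, and*

$$\|\partial_xF\|_\infty=O(w(x)),\qquad\|\partial_x\partial_yF\|_\infty=O(w(x)w(y)),\qquad\mathsf E\,w(X)=O\big((1+\ln|G|)^2/\nu\big).$$

*Proof.* Each character of $G$, composed with $\varphi$, has the form $u\mapsto e^{i\langle\theta,u\rangle}$ with $\theta\in(-\pi,\pi]^N$. A trial at level $j$ contributes to $\mathsf Ee^{i\langle\theta,\xi\rangle}$ a factor of modulus at most $\mathsf E|\cos(2^{j-1}\theta_X)|$.

If $|\theta_x|\ge1/\nu$, then $2^j|\theta_x|\in[1,\pi]$ for some $j\le J$. For this $j$,

$$\frac{\nu}{2^j}\big(1-|\cos(2^{j-1}\theta_x)|\big)\ge\frac{\nu|\theta_x|}{\pi}\big(1-\cos\tfrac12\big)\ge\frac{\nu|\theta_x|}{30}.$$

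Multiplying over all trials gives $|\mathsf Ee^{i\langle\theta,\xi\rangle}|\le\exp(-(\nu\,\mathsf E|\theta_X|-1)/30)$.

Let $\Gamma$ be the set of characters with $|\mathsf Ee^{i\langle\theta,\xi\rangle}|\ge0.001/|G|$. These satisfy $\mathsf E|\theta_X|=O((1+\ln|G|)/\nu)$. Let $F$ be the part of the Fourier expansion of $\mathsf E\,g(\varphi(u+\xi))$ that comes from $\Gamma$. It is real, since $\Gamma$ is symmetric, and the omitted terms total at most $0.001$.

Take a maximal subset $\theta^1,\ldots,\theta^r$ of $\Gamma$ whose $2^r$ subset sums are distinct in the dual group of $G$. Then $r\le\log_2|G|$, and every element of $\Gamma$ is a $\{0,\pm1\}$-combination of this subset. Put $w(x)=\min(\pi,\sum_j|\theta^j_x|)$. This has the required mean, and $|\theta_x|\le w(x)$ for all $\theta\in\Gamma$. Apply Lemma 4 to $F$, and then to $\partial_yF$. □

### 3.3 Weights cannot detect the clusters

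Let $w\ge0$ be any non-zero function on $\mathcal X$. Put $w_1=\mathsf E[w(X)\mid C]$ and $w_2=\mathsf E[w(X)\mid\omega]$. Let $\mathsf Q$ be the law $\mathsf P$ reweighted in proportion to $w(X)$. Define

$$\Xi=\ln\frac{w(X)}{w_1}+\alpha\ln\frac{2^hw_2}{w_1}.$$

The first term is large when a point outweighs the other points of its cluster. The second is large when its center carries only a small share of the weight of the product set. We show that one of the two must happen.

The proof uses the log-convexity of noise stability, as do the hashing lower bounds of [18], together with a localization of IMS type from spectral theory. The passage to many blocks and to tail bounds follows standard methods of information theory [9].

**Lemma 7.** $\mathsf E_{\mathsf Q}[\Xi]\ge\eta h$.

*Proof.* Scale $w$ to have mean $1$. For a tuple $U$ of variables, let $\mathrm{KL}(U)$ be the divergence of its law under $\mathsf Q$ from its law under $\mathsf P$. Let $\mathrm{KL}(U\mid U')=\mathrm{KL}(U,U')-\mathrm{KL}(U')$. The claim is

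$$\big[\mathrm{KL}(X)-\mathrm{KL}(C)\big]+\alpha\big[h\ln2-\mathrm{KL}(C)+\mathrm{KL}(\omega)\big]\ge\eta h.\tag{2}$$

*One block.* Let $h=1$ and $g=P_tw>0$. Let $\mathcal E(u,v)=\frac12\mathsf E\langle u(x)-u(x'),v(x)-v(x')\rangle$ be the Dirichlet form of the walk, where $(x,x')$ is a random edge of the cube. Put $E=\mathcal E(\sqrt g,\sqrt g)$.

The first bracket of (2) equals $\int_0^t\mathcal E(P_rw,\ln P_rw)\,dr$. For $y,z>0$ we have $(y-z)(\ln y-\ln z)\ge4(\sqrt y-\sqrt z)^2$; this is the source of the constant $4$. Moreover, $\mathcal E(\sqrt{P_rw},\sqrt{P_rw})$ is non-increasing in $r$, since $(\sqrt y-\sqrt z)^2$ is jointly convex and the walk averages translates. Therefore

$$\mathrm{KL}(X)-\mathrm{KL}(C)\ge4tE.\tag{3}$$

With $\omega=(a,a')$, the second bracket equals

$$\mathsf E\Big[\frac{g(a)+g(a')}2\,H_2\Big(\frac{g(a)}{g(a)+g(a')}\Big)\Big]\ge\ln2\cdot\mathsf E\min(g(a),g(a')).\tag{4}$$

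To bound this overlap, let $A=2\pi/\sqrt\alpha$. Let $\psi(r)=\sqrt{2/A}\,\sin(\pi r/A)$ on $[0,A]$, and $\psi=0$ elsewhere. Then $\|\psi\|_2=1$ and $\|\psi'\|_2^2=\alpha/4$. Define the $L_2(\mathbb R)$-valued function

$$u(x)=\sqrt{g(x)}\;\psi(\,\cdot-\ln g(x)),$$

which has $\mathsf E\|u\|^2=1$. Consider two points $x,x'$, and write $y=g(x)$, $z=g(x')$ and $\lambda=\ln(y/z)$. The two shifts of $\psi$ are orthogonal unless $-A<\lambda<A$. Hence

$$\langle u(x),u(x')\rangle\le e^{A/2}\min(y,z).$$

Also, since $(\sqrt y-\sqrt z)^2\ge\sqrt{yz}\,\lambda^2/4$,

$$\|u(x)-u(x')\|^2=(\sqrt y-\sqrt z)^2+\sqrt{yz}\,\|\psi-\psi(\cdot-\lambda)\|_2^2\le(1+\alpha)(\sqrt y-\sqrt z)^2 .$$

So $\mathcal E(u,u)\le(1+\alpha)E$. Expand $u$ in eigenfunctions of the walk and apply Jensen's inequality. This gives $\mathsf E\langle u(a),u(a')\rangle\ge e^{-\ell\mathcal E(u,u)}$, and thus

$$\mathsf E\min(g(a),g(a'))\ge e^{-A/2}e^{-(1+\alpha)\ell E}.\tag{5}$$

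Both brackets are non-negative. If $E\ge(1-5\alpha)\beta$, the first is at least $\eta$ by (3). Otherwise, by (4) and (5), $\alpha$ times the second is at least $\alpha(\ln2)e^{-A/2}e^{-(1-4\alpha)\Lambda}$. This is at least $\eta$ for large $\Lambda$.

*Many blocks.* Let $U_i=(C_1,\ldots,C_{i-1},\omega_{i+1},\ldots,\omega_h)$. Under $\mathsf Q$ and given $U_i$, block $i$ has its reference law reweighted by a function of $X_i$ alone. The one-block case gives

$$\big[\mathrm{KL}(X_i\mid U_i)-\mathrm{KL}(C_i\mid U_i)\big]+\alpha\big[\ln2-\mathrm{KL}(C_i,U_i)+\mathrm{KL}(\omega_i,U_i)\big]\ge\eta .$$

Sum over $i$. The second brackets telescope to the second bracket of (2). The first bracket equals $\mathrm{KL}(X_i\mid C_i,U_i)$. By convexity this is at most $\mathrm{KL}(X_i\mid X_1,\ldots,X_{i-1},C,\omega)$, as the reference conditional law is $P_t(C_i,\cdot)$ in both. These terms sum to $\mathrm{KL}(X\mid C,\omega)=\mathrm{KL}(X)-\mathrm{KL}(C)$. □

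**Lemma 8.** $\mathsf Q\{\Xi<(1-\alpha)\eta h\}\le e^{-\Omega(h)}$, *uniformly in $w$.*

*Proof.* Let $S$ be the set of $x$ with $w(x)>0$ and $\mathsf E[\Xi\mid X=x]\le(1-\alpha/2)\eta h$. Suppose that $q=\mathsf Q(S)>0$. Replacing $w$ by $w1_S$ multiplies $w_1$ by $\mathsf Q(S\mid C)$ and does not increase $w_2$. Apply Lemma 7 to $w1_S$, and then Jensen's inequality:

$$\eta h\le\Big(1-\frac\alpha2\Big)\eta h+(1+\alpha)\,\mathsf E_{\mathsf Q}\Big[\ln\frac1{\mathsf Q(S\mid C)}\,\Big|\,S\Big]\le\Big(1-\frac\alpha2\Big)\eta h+(1+\alpha)\ln\frac1q .$$

Hence $q\le e^{-\alpha\eta h/4}$.

Given $X=x$, the pairs $(\omega_i,C_i)$ are independent. The entries of $P_t$ are bounded below by a positive constant, so changing one pair changes $\ln w_1$ and $\ln w_2$ by $O(1)$. For $x\notin S$, McDiarmid's inequality bounds the conditional probability of $\Xi<(1-\alpha)\eta h$ by $e^{-\Omega(h)}$. □

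*Proof.* [Of Theorem 2] Suppose that the algorithm uses $s\le2^h$ bits. Take $D$ from Lemma 3 and $\epsilon$ sufficiently small. Comparing the estimate with $\ln M+\epsilon d$ then distinguishes clustered from scattered data.

Apply Lemma 5 with $m_0=2n$. The streams it needs have length $O(d\,2^{2d+3h})\le2^{3d}$. Then apply Lemma 6. We obtain $F$ and $w$ that do not depend on $\omega$. Let $u$ denote the frequency vector of the $M$ groups. The means of $F(u)$ in the two cases differ by at least $0.19$. Put

$$W=\pi+100\,n\,\mathsf E\,w(X)=O(s^2h^4).$$

Call $\omega$ *good* if $nw_2\le W$. By Markov's inequality, this has probability at least $0.99$.

Fix $\omega$, and change the groups from scattered to clustered one at a time. Let $x_1,\ldots,x_K$ be the current group and $u'$ the sum of the other groups. By telescoping and Lemma 6,

$$\Big|F\Big(u'+\sum_j\mathbf e_{x_j}\Big)-F(u')-\sum_j\partial_{x_j}F(u')\Big|=O\Big(\min\Big(\sum_jw(x_j),\ \sum_{i<j}w(x_i)w(x_j)\Big)\Big).$$

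The linear term has the same expectation in both cases, since each $x_j$ has the same law given $\omega$. The expected remainder is $O((Kw_2)^2)$ for a scattered group. For a clustered group with a given center, it is $O(Kw_1\min(1,Kw_1))$. Summing over the groups and averaging over $\omega$ gives

$$0.1\le O(W^2/M)+O(W)\cdot\mathsf E_{\mathsf Q}\big[\min(1,Kw_1)\,1_{\omega\text{ good}}\big].\tag{6}$$

Suppose that $\omega$ is good and $\Xi\ge(1-\alpha)\eta h$. Then

$$(Kw_1)^{1+\alpha}\le w(X)\,(nw_2)^\alpha\,K\,(2^h/M)^\alpha\,e^{-(1-\alpha)\eta h}\le W^{1+\alpha}e^{-\alpha\eta h},$$

where we used $K\le e^{(1-4\alpha)\eta h}$ and $2^h/M\le e^{2\eta h}$. By Lemma 8, the right side of (6) is therefore $O(W^2)e^{-\Omega(h)}$. Hence $W=e^{\Omega(h)}$, and $s=2^{\Omega(d)}$. Decreasing $\epsilon$ if necessary completes the proof. □

## 4 Insert-only streams

Without deletions, an algorithm can sample a point first and then watch its neighborhood, in the manner of the suffix counts used in [6]. Let $x_1,\ldots,x_n$, with $n\le m$, be the inserted points in order. Define

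$$J(\beta)=-\frac1n\sum_{i=1}^n\ln\Big(\frac1n\sum_{j\ge i}e^{-\beta\|x_i-x_j\|^2}\Big).$$

**Lemma 9.** $L(\beta)\le J(\beta)\le L(2\beta)+\ln\ln m+3$.

*Proof.* For the left inequality, extend the inner sums to all $j$. Then use the channel $\mathsf{Pr}\{Y=y\mid X=x\}\propto p(y)e^{-\beta\|x-y\|^2}$, and bound $I(X;Y)$ by the expected divergence of this conditional law from $p$.

For the right inequality, let $T$ be a uniform index and $X=x_T$, and let $Y$ be generated from $X$ by any channel. Given $Y$, divide $[0,1)$ into consecutive intervals of lengths $\mathsf{Pr}\{T=i\mid Y\}$, for $i=1,\ldots,n$. Let $U$ be uniform in the interval of $T$. Then $U$ is uniform on $[0,1)$ and independent of $Y$.

Let $S$ be an independent exponential variable with mean $a=1/\ln m$. Put $U'=(U+S)\bmod1$, and let $T'$ be the index of the interval containing $U'$. The pair $(T',Y)$ has the same law as $(T,Y)$. Let $T''=T'$ if $U+S<1$, and $T''=T$ otherwise. Since $T''\ge T$, the Gibbs variational principle gives

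$$J(\beta)\le\ln n-H(T''\mid Y,U)+\beta\,\mathsf E\|x_T-x_{T'}\|^2 .$$

As $\mathsf{Pr}\{T''\ne T'\}\le a$, Fano's inequality gives $H(T''\mid Y,U)\ge H(T'\mid Y,U)-\ln2-1$. The density of $S\bmod1$ is at most $2/a$, so

$$\ln n-H(T'\mid Y,U)\le I(X;Y)+I(U;U')\le I(X;Y)+\ln(2/a).$$

Finally, given $Y$, the vectors $x_T-Y$ and $x_{T'}-Y$ are the values of one function at $U$ and $U'$. Their expected inner product is non-negative by Parseval's identity, because $\mathrm{Re}\,\mathsf Ee^{2\pi ijS}=1/(1+(2\pi ja)^2)>0$ for every integer $j$. Hence $\mathsf E\|x_T-x_{T'}\|^2\le2\,\mathsf E\|X-Y\|^2$. □

*Proof.* [Of Theorem 3] $J(\beta)$ is an average of terms in $[0,\ln m]$. Choose $O(\ln^2m\cdot\log(|\mathcal B|/\delta))$ independent indices $i$ by reservoir sampling. For each index and each $\beta\in\mathcal B$, accumulate the inner sum to $O(\log m)$ bits. By Hoeffding's inequality, with probability $1-\delta$ this gives every $J(\beta)$ to within $\pm1$. Now apply Lemmas 9 and 1 with $b=2$ and $\epsilon=\frac14$. □

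*Generalizing to other distortion measures.* Consider $N$ items and a distortion $\rho$ that is the squared distance under some embedding of the reproduction alphabet, which includes the items, into Hilbert space. The $\ell_1$ and $\ell_2$ distances are examples. Suppose that $\rho$ lies between $1$ and $\Delta$ on distinct items. The Johnson–Lindenstrauss lemma, followed by scaling and rounding, gives a map $\Phi$ into an integer grid of dimension $O(\epsilon^{-2}\log N)$ and side $\mathrm{poly}(\Delta\log N/\epsilon)$, and a scale $\lambda$, such that

$$\lambda\rho(x,x')\le\|\Phi(x)-\Phi(x')\|^2\le(1+\epsilon/4)\lambda\rho(x,x').$$

Lemma 2 with parameter $\beta/\lambda$ then gives $L(\beta)\le I(X;V)\le L((4+\epsilon)\beta)$, and Lemma 1 is unchanged. If $\Phi$ is supplied as a fixed read-only table, Theorem 1(a) therefore holds for $\rho$ with factor $4+\epsilon$ and space polynomial in $\log(Nm\Delta/\delta)/\epsilon$.

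## A Proof of Lemma 5

The argument follows the masking method of [13], with a Riesz-product proof of Chang's lemma [7].

*Proof.* Put $r_0=176s+1$ and $\kappa=c_1/m_0$, where $c_1$ is a small absolute constant. Choose integers $B=O(sm_0^2)$ and $T=O(N\ln(Nsm_0))$ such that

$$3^{r_0}e^{-B\kappa^2/8}\le1,\qquad2^{-T}(TB+m_0+1)^N\le0.001 .$$

*Masking.* Let $U_1,\ldots,U_T\in\mathbb Z^N$ have independent $\mathrm{Binomial}(B,\frac12)$ coordinates, and let $S$ be their sum. Given $u$, insert $U_1,\ldots,U_T$ and then apply $u-S$. Each vector is presented by unit updates in a fixed coordinate order. This stream is strict, ends at $u$, and has length at most $2TNB+m_0$. The probabilities of output $1$ under $\mathcal D_1$ and $\mathcal D_0$ differ by at least $0.32$.

Condition on the random string and on the memory states after each of the $T$ masks. The masks remain independent. The law $\mu_j$ of $U_j$ is now its original law conditioned on an event of some probability $\pi_j$, and $\mathsf E\ln(1/\pi_j)\le s\ln2$. By Markov's inequality, $\frac1T\sum_j\ln(1/\pi_j)\le10s$ except with probability $0.07$. Fix a conditioning for which this bound holds and the two output probabilities differ by at least $0.25$.

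For $z\in[-TB,m_0]^N$, let $o(z)\in\{0,1\}$ be the output when $z$ is applied to the last fixed state. Put $o=0$ elsewhere. The probability of output $1$ on input $u$ is

$$F(u)=\mathsf E\,o(u-S)=\int\hat o(\theta)\prod_j\hat\mu_j(\theta)\,e^{i\langle\theta,u\rangle}\,d\theta,$$

where the integral is over the torus with normalized measure. Let $\Gamma=\{\theta:\frac1T\sum_j|\hat\mu_j(\theta)|^2\ge\frac14\}$. Outside $\Gamma$, the AM–GM inequality gives $\prod_j|\hat\mu_j(\theta)|\le2^{-T}$. Restricting the integral to $\Gamma$ therefore gives a function $F_1$ with $\|F-F_1\|_\infty\le0.001$.

*The large spectrum.* Call $\theta^1,\ldots,\theta^r$ *dissociated* if every non-trivial $\{0,\pm1\}$-combination of them has a coordinate at distance more than $\kappa$ from $2\pi\mathbb Z$. Suppose that $\Gamma$ contains such a set with $r=r_0$. For each $j$, put

$$\Pi_j(z)=\prod_{l=1}^r\Big(1+\tfrac12\,\mathrm{Re}\big(\hat\mu_j(\theta^l)e^{i\langle\theta^l,z\rangle}\big)\Big).$$

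Expand the product, and use $|\cos(\lambda/2)|\le e^{-\lambda^2/8}$ on $[-\pi,\pi]$. Under the original binomial law, the mean of $\Pi_j$ is at most $1+3^re^{-B\kappa^2/8}\le2$. So $\mathsf E_{\mu_j}\ln\Pi_j\le\ln(2/\pi_j)$.

On the other hand, $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, which gives $\mathsf E_{\mu_j}\ln\Pi_j\ge\frac14\sum_l|\hat\mu_j(\theta^l)|^2$. Averaging over $j$ yields $r/16\le10s+1$, a contradiction.

Hence a maximal dissociated set $\theta^1,\ldots,\theta^r$ in $\Gamma$ has $r<r_0$. By maximality, each $\theta\in\Gamma$ is within $\kappa$, in every coordinate, of a $\{0,\pm1\}$-combination of this set.

*The sketch.* Let $q=\lceil\pi r_0/\kappa\rceil$. Round the coordinates of each $\theta^l$ to multiples of $2\pi/q$, obtaining $\bar\theta^l$. Put

$$\varphi(u)=\Big(\frac q{2\pi}\langle\bar\theta^l,u\rangle\bmod q\Big)_{l\le r}\in G=\mathbb Z_q^r .$$

Suppose that $u,u'$ have weight at most $m_0$ and $\varphi(u)=\varphi(u')$. Then $|\langle\theta,u-u'\rangle|\le4\kappa m_0=4c_1$ for all $\theta\in\Gamma$. For small $c_1$, Lemma 4 applied to $F_1$ gives $|F(u)-F(u')|\le0.01$.

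Define $g$ at each element of $G$ as the value of $F$ at some preimage of weight at most $m_0$, or as $0$ if there is none. Then $g\circ\varphi$ is within $0.01$ of $F$ on the supports of $\mathcal D_0$ and $\mathcal D_1$. Its two means therefore differ by at least $0.23$. □
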